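# Semantics Sensitive Sampling Beyond the Monte Carlo Rate for Light-Tailed Arithmetic Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nori, Hur, Rajamani and Samuel proved that their sampler $\mathtt S^3$ converges to the expected return value of a loop-free probabilistic program. We present a different sampler, $\mathtt S^4$, which converges almost surely for every program whose expected return value is defined, including programs with unbounded loops that may diverge. It is polynomially faster than Monte Carlo on *arithmetic* programs, which are built from random draws, $+,-,\times,\div$ and comparisons. This requires that the length of successful runs has an exponential tail and that the return value has a moment of order $p>2$. With $O(n\log^7 n)$ real-number operations, the error is then $n^{-1/2-\gamma(1/2-1/p)}$ up to logarithms, for an explicit $\gamma>0$ that the sampler need not know. No continuity, density or mixing assumption is made. The bound holds for a larger class of programs, defined by the combinatorial growth of pre-image predicates. When the growth rate is positive, we prove that the exponent is optimal for this class among algorithms that access a program only by executing its statements.

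## 1 Introduction

A probabilistic program draws random values and discards the runs that violate its observations. Inference asks for the expected value returned by the remaining runs. The $\mathtt S^3$ algorithm [19] propagates observations backward, splits the program into straight-line programs, and combines Metropolis-Hastings estimates for them. Its main theorem [19, Theorem 1] states that this estimate converges. Loops must first be unrolled a fixed number of times, and no rate is given.

The usual benchmark for a rate is the error $n^{-1/2}$ of $n$ independent runs. $\mathtt S^3$ does not improve on it. On `x ~ Bernoulli(1/2); return x` it averages independent fair bits. Better rates normally come from smoothness or from a bounded number of random inputs. Programs have neither, since guards create discontinuities and loops make unboundedly many draws.

We obtain a better rate from the fact that a program has a fixed number of *variables*. Our semantics sensitive state-merging sampler, $\mathtt S^4$, has three steps:

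1. Fix the future random choices of the program. The states that then lead to a prescribed outcome form a pre-image predicate. Label each state by its truth values on a few random predicates of this kind.
2. Expand the short executions one statement at a time, merging states with equal labels. This produces a finite weighted graph, which is evaluated exactly.
3. Combine the value of the graph with a sampled correction for the merging and for the long executions. The correction is rarely nonzero, so it is cheap to estimate accurately.

The result, Theorem 1, strengthens the guarantee of [19] in two ways. First, convergence holds without any restriction on loops. Second, suppose that the pre-image predicates have dimension $d$ and complexity $2^{\beta k}$ after $k$ steps, that successful runs longer than $k$ have probability $O(2^{-\lambda k})$, and that the return value has a $p$-th moment. Up to logarithms, the error is then

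$$n^{-\frac12-\gamma\left(\frac12-\frac1p\right)},\qquad \gamma=\frac1{d+2+(d+1)\beta/\lambda}.$$

Every arithmetic program with $d$ variables meets the first condition. For instance, the exponent exceeds $1/2$ for the following program.

```
x ~ Gaussian(0,1); c ~ Bernoulli(0.9);
while c do {
  y ~ Gaussian(x,1);
  if x*y > 1 then x = 1/y else x = x*x - y;
  observe(x < 5);
  c ~ Bernoulli(0.9) };
return (x > 0)
```

Section 2 gives the semantics and the assumptions. Section 3 presents the algorithm and its guarantees, and Section 4 gives the matching lower bound. The proofs are in the appendices.

**Related work.** Path decomposition was developed further in Divide, Conquer, and Combine [21] and by Hasuo et al. [12]. Both algorithms accept infinitely many paths, but their convergence theorems are stated for finitely many. With unbounded loops or recursion, correctness theorems are known for trace MCMC [6] and for sequential Monte Carlo [5, 16], and guaranteed bounds can be computed [3]. These works do not prove a rate better than $n^{-1/2}$.

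The closest results on rates come from quasi-Monte Carlo simulation of Markov chains over a fixed horizon [8, 9, 14, 15]. Gerber and Chopin [9] obtain mean square error $o(n^{-1})$ under continuity assumptions. Li, Wang, Deng and Liu [15] obtain $O(n^{-1-4/(d(d+4))})$ for Lipschitz models on $[0,1]^d$, $d\ge2$. Our assumptions are incomparable with theirs. They allow discontinuous and expanding dynamics, singular and unbounded state distributions, and an unbounded horizon.

Algebraic methods evaluate small programs exactly [7]. They also compute the volume of a fixed compact semialgebraic set much faster than sampling can [13]. They work in a fixed dimension, whereas the runs of a loop have unbounded dimension. To our knowledge, no polynomial improvement on the Monte Carlo rate was known for the class of arithmetic programs with exponential tails.

Several of our ingredients are known.

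- Integrating an approximation exactly and sampling the residual goes back to Bakhvalov [2], as do lower bounds from random instances.
- Finite-state approximations [18] and couplings [11] have been used as control variates for Markov chains.
- Giving each state several stratified successors appears in [15].
- Identifying states by their behaviour on test continuations is the idea of Angluin's observation tables [1]. The union bound that justifies random tests is that of [4].
- Goldberg and Jerrum [10] count the behaviours of arithmetic programs by sign patterns. Matoušek, Welzl and Wernisch [17] use such counts to approximate a finite set system with fewer points than a random sample needs.

Our contribution is a sampler that combines these ideas across a loop, together with its exact error exponent.

## 2 Probabilistic Programs

We use the language PROB of [19]. It has assignments, sample statements, observe statements, conditionals, while loops and a final real-valued return expression.

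**Semantics.** A *configuration* is one of the following: a pair $(l,\sigma)$ of a line and a state, a returned value $\langle v\rangle$, or the failure $\bot$ caused by a violated observation. Execution starts from $c_0=(\text{first line},\sigma_{\rm INIT})$.

The measurable function $\mathit{step}(c,u)$, with $u\in(0,1)$, executes one statement or evaluates one guard. A sample statement assigns the $u$-quantile of its distribution, and other statements ignore $u$. The configurations $\langle v\rangle$ and $\bot$ are left unchanged. We charge one operation for a call of $\mathit{step}$, a uniform draw, or a real arithmetic operation or comparison.

A *seed* is a sequence $\omega=(u_1,u_2,\dots)$ in $(0,1)$. A random seed has independent uniform entries. Let $T$ be the number of steps after which the run from $c_0$ with a random seed returns, and let $\mathit{ret}$ be the value returned. Put $T=\infty$ if the run fails or diverges. The semantics of [19] is then

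$$Z=\Pr(T<\infty),\qquad [\![P]\!]=\frac{\mathbf E[\mathit{ret};\,T<\infty]}{Z}.\tag{1}$$

We call $P$ *well defined* if $Z>0$ and $\mathbf E[|\mathit{ret}|;T<\infty]<\infty$.

**Pre-image predicates.** A *test* is a pair $\tau=(\omega,I)$, where $\omega$ is a seed and $I$ is $\mathbb R$ or an open half-line. Let $A_k(c,\tau)=1$ if $k$ steps from $c$ with seed $\omega$ lead to some $\langle v\rangle$ with $v\in I$, and let $A_k(c,\tau)=0$ otherwise. Thus $A_k(\cdot,\tau)$ is the pre-image of "$\mathit{ret}\in I$" along the paths of length at most $k$, with the noise fixed. It can be evaluated by running the program. The *signature* of $c$ at horizon $k$ on tests $\tau_1,\dots,\tau_m$ is the vector $(A_k(c,\tau_j))_{j\le m}$.

**Assumptions.** Let $d\ge1$ be an integer, and let $\beta\ge0$, $\lambda>0$, $p\in[2,\infty]$ and $K\ge1$. A program has *growth* $(d,\beta)$ with constant $K$ if the following hold for every $k\ge0$.

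- **(G1)** On any $m\ge1$ tests, the configurations have at most $K(2^{\beta k}m)^d$ distinct signatures at horizon $k$.
- **(G2)** For every $c$ and $\tau$, the interval $(0,1)$ splits into at most $K2^{\beta k}$ intervals on which $u\mapsto A_k(\mathit{step}(c,u),\tau)$ is constant. Single points count as intervals.

The class $\mathcal C(d,\beta,\lambda,p,K)$ consists of the programs that satisfy (G1), (G2), $Z\ge1/K$ and the following two conditions.

- **(T)** $\Pr(k<T<\infty)\le K2^{-\lambda k}$ for every $k\ge0$.
- **(M)** $\mathbf E[|\mathit{ret}|^p;T<\infty]\le K$. For $p=\infty$, this means $|\mathit{ret}|\le K$ whenever $T<\infty$.

Condition (T) says nothing about runs that fail or diverge. It holds for some $\lambda$ and $K$ if, from every reachable configuration, the run stops within a fixed number of steps with probability bounded away from zero. We put

$$\gamma=\frac1{d+2+(d+1)\beta/\lambda},\qquad \eta=\frac12+\gamma\Big(\frac12-\frac1p\Big).\tag{2}$$

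**Arithmetic programs.** A program with states in $\mathbb R^d$ is *arithmetic* if every line $l$ has a nondecreasing function $q_l:(0,1)\to\mathbb R$ such that $\mathit{step}((l,\sigma),u)$ has the following form, where $\xi=q_l(u)$. The signs of finitely many fixed polynomials in $(\sigma,\xi)$ select one of at most $b$ cases. Each case fails, returns $f_1/f_0$, or moves to a fixed line with state $(f_1/f_0,\dots,f_d/f_0)$. Here the $f_i$ are fixed polynomials in $(\sigma,\xi)$, and $f_0\ne0$ whenever the case is selected. We take $b\ge2$ and let $\Delta\ge1$ bound the degrees of all these polynomials.

This covers $+,-,\times,\div$, comparisons, Boolean operators and arbitrary control flow. It covers draws from any fixed distribution on $\mathbb R$. It also covers Bernoulli, uniform, exponential and Gaussian draws with state-dependent parameters, the last given by mean and standard deviation. Variables of finite type can be stored in the line number, so they need not be counted in $d$.

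**Queries.** A *query* $J$ is a distribution for the set $I$. A *$J$-test* consists of a random seed and an independent $I\sim J$. For a fixed query and a $J$-test $\tau$, write

$$V_k(c)=\mathbf E\,A_k(c,\tau),\qquad \mu_k(J)=V_k(c_0),\qquad \mu(J)=\Pr(T<\infty,\ \mathit{ret}\in I).$$

Then $0\le\mu(J)-\mu_k(J)\le\Pr(k<T<\infty)$. Conditioning on the first entry of the seed gives

$$V_k(c)=\int_0^1V_{k-1}(\mathit{step}(c,u))\,du\qquad(k\ge1).\tag{3}$$

The query $J_*$ always takes $I=\mathbb R$. For $\ell\ge0$, the queries $J^+_\ell$ and $J^-_\ell$ take $I=(y,\infty)$ and $I=(-\infty,-y)$ respectively, with $y$ uniform on $[2^\ell-1,2^{\ell+1}-1]$. For these queries $V_0$ is explicit: it is $\Pr(v\in I)$ at $\langle v\rangle$ and $0$ elsewhere. Integrating the two tails of $\mathit{ret}$ gives, for well-defined $P$,

$$[\![P]\!]=\frac{\sum_{\ell\ge0}2^\ell\big(\mu(J_\ell^+)-\mu(J_\ell^-)\big)}{\mu(J_*)}.\tag{4}$$

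## 3 The $\mathtt S^4$ algorithm

Algorithm 1 estimates the probabilities in Equation 4. It calls a procedure MERGE, described in Section 3.2, whose output is with high probability a lower bound on $\mu(J)$ for every setting of its parameters. The algorithm can therefore try a grid of settings and keep the largest output. It needs no knowledge of $d,\beta,\lambda,p$ or $K$. Throughout, $\log$ has base 2 and $n\ge2$.

**Algorithm 1** $\mathtt S^4(P,n)$

*Input:* a PROB program $P$ and an integer $n$. *Output:* an estimate $\hat E_n$ of $[\![P]\!]$.

1. For each query $J\in\{J_*\}\cup\{J_\ell^+,J_\ell^-:0\le\ell\le\log n\}$, let $L(J)$ be the largest value of $\mathrm{MERGE}(P,J,n,k,m,S,H)$ over all integers $0\le k\le\log^2n$ and all powers of two $1\le m,S,H\le n$ with $H\ge k$.
2. Return $\sum_{0\le\ell\le\log n}2^\ell\big(L(J_\ell^+)-L(J_\ell^-)\big)\big/L(J_*)$, or $0$ if $L(J_*)=0$.

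**Theorem 1** *$\mathtt S^4(P,n)$ performs $O(n\log^7n)$ operations, and its output has the following properties.*

*(a) For every well-defined program $P$, $\hat E_n\to[\![P]\!]$ almost surely as $n\to\infty$.*

*(b) For every $P\in\mathcal C(d,\beta,\lambda,p,K)$ and $n\ge n_0$, with probability at least $1-n^{-2}$,*

$$\big|\hat E_n-[\![P]\!]\big|\le C\,n^{-\eta}\log^5n.$$

*Here $\eta$ is given by Equation 2, and $C$ and $n_0$ depend only on $d,\beta,\lambda,p,K$.*

*(c) Let $P$ be an arithmetic program with $d$ variables and $Z>0$. Suppose it satisfies (T) for some $\lambda>0$ and (M) for some $p>2$. Then almost surely the error is $O(n^{-\eta}\log^5n)$, where $\eta>1/2$ is given by Equation 2 with $\beta=\log(b\Delta)$. If $P$ is loop-free, (T) is automatic and one may take $\gamma=1/(d+2)$.*

**Proof:** Appendix C derives this from Theorems 2 and 3 below and Equation 4. ■

### 3.1 Pre-image program analysis

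$\mathtt S^3$ computes pre-image predicates symbolically. $\mathtt S^4$ only evaluates them, and their symbolic form enters the analysis alone. Once the seed is fixed, a pre-image predicate of an arithmetic program is semialgebraic in the $d$ state variables. Its degree grows with the length of the path, but its dimension does not.

**Theorem 2** *Every arithmetic program with $d$ variables has growth $(d,\log(b\Delta))$ with some constant $K$. If it is loop-free, it has growth $(d,0)$ with some constant $K$.*

**Proof:** See Appendix A. ■

### 3.2 The merging sampler

Algorithm 2 has four tuning parameters. The graph has depth $k$, a signature uses $m$ tests, each node has $S$ successors, and no run is followed for more than $H$ steps. Layer $t$ of the graph is a finite set $R_t$ of configurations with a probability vector $w_t$. We put $\Lambda=6\ln n$.

**Algorithm 2** $\mathrm{MERGE}(P,J,n,k,m,S,H)$

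*Input:* a program, a query and parameters with $k\le H\le n$. *Output:* a lower confidence bound for $\mu_H(J)$.

1. Set $R_0:=\{c_0\}$ and $w_0(c_0):=1$.
2. For $t=0,\dots,k-1$:
   - (i) If $|R_t|\,S\,m\,k^2>n$, return $0$.
   - (ii) For $c\in R_t$ and $1\le i\le S$, form the child $c^{(i)}:=\mathit{step}\big(c,(i-\frac12)/S\big)$.
   - (iii) Draw $m$ fresh independent $J$-tests. Compute the signature of every child on these same tests, at horizon $k-t-1$.
   - (iv) Let $R_{t+1}$ contain one child for each signature that occurs. Let $\mathit{next}_t(c,i)$ be the member of $R_{t+1}$ with the signature of $c^{(i)}$.
   - (v) Set $w_{t+1}(r):=\sum_{(c,i):\,\mathit{next}_t(c,i)=r}w_t(c)/S$.
3. Set $g:=\sum_{r\in R_k}w_k(r)V_0(r)$.
4. Generate $\nu:=\lceil n/H\rceil$ independent copies of the following variable $X$. Draw $t$ uniformly from $\{0,\dots,k\}$, and draw a fresh $J$-test $\tau$.
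   - If $t<k$, draw $c\sim w_t$ and a uniform $u$, and set
   $$X:=A_{k-t-1}(\mathit{step}(c,u),\tau)-A_{k-t-1}(\mathit{next}_t(c,\lceil Su\rceil),\tau).$$
   - If $t=k$, set $X:=A_H(c_0,\tau)-A_k(c_0,\tau)$.
5. Let $N_+$ and $N_-$ count the copies equal to $+1$ and $-1$. Set $\rho:=3\sqrt{(N_++N_-)\Lambda}+8\Lambda$.
6. Return $\max\{0,\ g+(k+1)(N_+-N_--\rho)/\nu\}$.

Line 4 runs the true successor and its representative on the same seed. It computes no signature, so one copy of $X$ costs $O(H)$ steps however large $m$ is.

**Theorem 3** *MERGE performs $O(n\log n)$ operations. Put $x=\Lambda H/n$. For every program, with probability at least $1-n^{-3}$, the output $L$ satisfies $0\le L\le\mu_H(J)$ and both of the following.*

*(a) If $k=0$, then $\mu_H(J)-L\le14\sqrt{\mu_H(J)\,x}$.*

*(b) If $P$ has growth $(d,\beta)$ with constant $K$, and $K(2^{\beta k}m)^dSmk^2\le n$, then*

$$\mu_H(J)-L\le(k+1)\big(8\sqrt{\bar q\,x}+28x\big),\qquad\text{where}\quad\bar q=\frac{K2^{\beta k}}S+\frac\Lambda m+\Pr(k<T<\infty).$$

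**Proof:** See Appendix B. ■

Part (b) explains the exponent. To make $\bar q$ about $\delta$, take $2^{-\lambda k}\approx\delta$, $m\approx1/\delta$ and $S\approx2^{\beta k}/\delta$. The graph then costs about $\delta^{-1/\gamma}$ operations, and the error is about $\sqrt{\delta/n}$.

## 4 Optimality

An *execution-based* algorithm learns about a program only by calling $\mathit{step}$. It may be randomized, it may choose every configuration and noise value adaptively, and its other computation is unrestricted. $\mathtt S^4$ is execution-based.

**Theorem 4** *Let $d\ge1$, $\beta>0$, $\lambda>0$ and $p\in[2,\infty]$. There are constants $K$ and $\kappa>0$ such that the following holds for all large $n$. For every execution-based algorithm that makes at most $n$ calls, there is a program $P\in\mathcal C(d,\beta,\lambda,p,K)$ on which its error exceeds $\kappa n^{-\eta}$ with probability at least $1/2$.*

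**Proof:** See Appendix D. ■

So for $\beta>0$ the exponent in Theorem 1(b) is exact in its dependence on $d$, $\beta$, $\lambda$ and $p$. The hard programs contain large lookup tables that depend on $n$. Theorem 4 therefore does not exclude a faster method for a fixed arithmetic program, or a method that reads the program text.

## 5 Conclusion

$\mathtt S^4$ converges for every well-defined PROB program. It beats the Monte Carlo exponent for every arithmetic program with an exponential tail of successful running times and more than two moments. On the growth classes with $\beta>0$, its exponent is the best possible for execution-based algorithms.

These results are asymptotic and use exact real arithmetic, and we report no experiments. The gain $\gamma$ can be small. The constants depend on $1/Z$, so the results do not address the rare observations that motivated [19]. Combining state merging with rejection-free proposals remains open, as does the best exponent for arithmetic programs whose text is available.

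## A Proof of Theorem 2

We use Warren's bound [20] in the form given in [10]: any $M\ge d$ real polynomials of degree at most $E\ge1$ in $d$ variables realize at most $(8eME/d)^d$ sign vectors in $\{-,0,+\}^M$.

**Lemma 1** *For an arithmetic program there is a constant $C_0\ge d$ with the following property. Fix a line $l$, a test $\tau$ and $k\ge0$. Let $h_0,\dots,h_d$ be polynomials of degree at most $E$ in a vector $y$ of variables, and put $\sigma(y)=(h_1/h_0,\dots,h_d/h_0)$. Then there are at most $C_0b^k$ polynomials in $y$, of degree at most $E\Delta^k$, whose signs determine $A_k((l,\sigma(y)),\tau)$ wherever $h_0(y)\ne0$.*

**Proof:** We construct a family of size at most $s_k$ by induction on $k$. For $k=0$ the predicate is $0$, so we take $s_0=0$.

Let $k\ge1$. The line and the first entry of the seed fix $\xi$. For each polynomial $f$ of line $l$, put $\hat f(y)=h_0(y)^\Delta f(\sigma(y),\xi)$. This is a polynomial of degree at most $E\Delta$. We put into the family:

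- $h_0$, and $\hat f$ for each polynomial $f$ used to select the case;
- for each returning case, $\hat f_0$, and also $\hat f_1-\theta\hat f_0$ if $I$ has an endpoint $\theta$.

The number of these polynomials is bounded by a constant $C_0$ of the program. Their signs determine the selected case. If that case returns, they also determine whether the value lies in $I$.

A case that moves to another line produces the state $(\hat f_1/\hat f_0,\dots,\hat f_d/\hat f_0)$, and $\hat f_0(y)\ne0$ whenever it is selected. For each such case, we add the family given by the induction hypothesis for the new line, this state, the shifted seed and horizon $k-1$. Its degrees are at most $E\Delta\cdot\Delta^{k-1}$. Hence we may take $s_k=C_0+bs_{k-1}$, and $b\ge2$ gives $s_k\le C_0b^k$. ■

For (G1), fix a line and apply Lemma 1 to each of the $m$ tests, with $y=\sigma$, $h_0=1$ and $E=1$. By Warren's bound, the configurations at this line have at most $(8eC_0m(b\Delta)^k/d)^d$ signatures. There are finitely many lines. The returned and failed configurations add at most $2m+2$ signatures, because $m$ endpoints cut $\mathbb R$ into at most $2m+1$ intervals. This proves (G1) with $2^\beta=b\Delta$.

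For (G2), the function is constant unless $c=(l,\sigma)$. In that case, fix $\sigma$ and treat $\xi=q_l(u)$ as the single variable. At most $C_0$ polynomials of degree at most $\Delta$ determine the selected case and whether a returned value lies in $I$. For each case that moves to another line, apply Lemma 1 with $y=\xi$ and $E=\Delta$.

Altogether, the signs of at most $C_0(1+b^{k+1})$ univariate polynomials of degree at most $\Delta^{k+1}$ determine $A_k(\mathit{step}(c,u),\tau)$. The roots of the nonzero ones split $\mathbb R$ into $O((b\Delta)^k)$ intervals on which all signs are constant. Since $q_l$ is monotone, the pre-images of these intervals are intervals. This proves (G2).

If the program is loop-free, there is a $k_0$ such that every run from every configuration returns or fails within $k_0$ steps. Then $A_k=A_{k_0}$ for $k\ge k_0$. So both conditions hold with $\beta=0$ and a larger constant. ■

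## B Proof of Theorem 3

**Cost.** Seeds are generated only as far as they are used, and signatures are grouped in a binary trie. A layer that passes the check in line 2(i) therefore costs $O(|R_t|Smk)=O(n/k)$ operations, and it has at most $n$ children. One copy of $X$ costs $O(H+\log n)$ operations, using binary search to draw $c\sim w_t$. Since $\nu H\le2n$, the total is $O(n\log n)$.

If line 2(i) returns $0$, then $0\le L\le\mu_H(J)$ holds trivially. This cannot happen when $k=0$. It also cannot happen under the hypotheses of (b), because (G1) gives $|R_t|\le K(2^{\beta k}m)^d$. So it remains to treat executions that complete the graph.

**Lemma 2** *For every completed graph, $\mu_H(J)=g+(k+1)\,\mathbf E[X\mid\text{graph}]$.*

**Proof:** Condition on the graph and put $g_t=\sum_{c\in R_t}w_t(c)V_{k-t}(c)$. Then $g_0=\mu_k(J)$ and $g_k=g$. Let $t<k$, $c\sim w_t$ and $u$ be uniform. Equation 3 and line 2(v) give, respectively,

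$$g_t=\mathbf E\,V_{k-t-1}(\mathit{step}(c,u)),\qquad g_{t+1}=\mathbf E\,V_{k-t-1}(\mathit{next}_t(c,\lceil Su\rceil)).$$

So the mean of $X$ given $t<k$ is $g_t-g_{t+1}$. Its mean given $t=k$ is $\mu_H(J)-\mu_k(J)$. These $k+1$ means add up to $\mu_H(J)-g$. ■

**The confidence bound.** Continue to condition on the graph, and put $q=\Pr(X\ne0\mid\text{graph})$. Bernstein's inequality states that a binomial variable $N$ with mean $a$ satisfies

$$|N-a|\le\sqrt{2a\Lambda}+\Lambda$$

with probability at least $1-2e^{-\Lambda}$. Since $\sqrt{2a\Lambda}\le a/2+\Lambda$, this event implies $a\le2N+4\Lambda$ and $N\le3a/2+2\Lambda$. It therefore implies $|N-a|\le2\sqrt{N\Lambda}+4\Lambda$.

Apply this to $N_+$ and $N_-$, whose means add up to $\nu q$. With probability at least $1-4e^{-\Lambda}$,

$$|N_+-N_--\nu\,\mathbf E[X\mid\text{graph}]|\le\rho\le4\sqrt{\nu q\Lambda}+14\Lambda.$$

By Lemma 2 and $\Lambda/\nu\le x$, we then have

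$$0\le L\le\mu_H(J),\qquad\mu_H(J)-L\le(k+1)\big(8\sqrt{qx}+28x\big).\tag{5}$$

**Part (a).** If $k=0$, then $q=\mu_H(J)$. Since also $L\ge0$, Equation 5 gives

$$\mu_H(J)-L\le8\sqrt{qx}+\min\{q,28x\}\le14\sqrt{qx}.$$

**Part (b).** It suffices to show that $q\le\bar q$ with high probability. Call two children formed from layer $t$ *far* if their values of $A_{k-t-1}$ differ on a fresh $J$-test with probability more than $\Lambda/m$. The children are formed before the tests of that layer are drawn. A given far pair therefore receives equal signatures with probability at most $e^{-\Lambda}$. By a union bound, outside an event of probability at most $kn^2e^{-\Lambda}/2$, no far pair is merged in any layer. Fix a graph with this property.

Let $t<k$ and $i=\lceil Su\rceil$. If $X\ne0$, then the test $\tau$ separates $\mathit{step}(c,u)$ from $c^{(i)}$, or it separates $c^{(i)}$ from $\mathit{next}_t(c,i)$.

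For the first event, fix $c$ and $\tau$. By (G2), the function $u\mapsto A_{k-t-1}(\mathit{step}(c,u),\tau)$ is nonconstant on at most $K2^{\beta k}$ of the $S$ strata $\{u:\lceil Su\rceil=i\}$. So this event has probability at most $K2^{\beta k}/S$. The second event has probability at most $\Lambda/m$, because the pair is not far.

For $t=k$, the probability that $X\ne0$ is at most $\Pr(k<T<\infty)$. Averaging over $t$ gives $q\le\bar q$.

Finally, since $k\le n$, the total failure probability is at most $4n^{-6}+n^{-3}/2\le n^{-3}$. ■

## C Proof of Theorem 1

Algorithm 1 makes $O(\log^6n)$ calls of MERGE, which gives the cost. Let $\mathcal G_n$ be the event that the conclusions of Theorem 3 hold for all of these calls. For large $n$, $\Pr(\mathcal G_n)\ge1-n^{-2}$. By the Borel-Cantelli lemma, almost surely $\mathcal G_n$ holds for all large $n$.

We work on $\mathcal G_n$. Let $H$ be the power of two in $[\log^2n,2\log^2n)$, so that $x=O(\log^3n/n)$. Every call returns at most $\mu(J)$. The call with this $H$, $k=0$ and $m=S=1$ then gives

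$$\max\Big\{0,\ \mu_H(J)-14\sqrt{\mu(J)x}\Big\}\le L(J)\le\mu(J).\tag{6}$$

**Part (a).** By Equation 6, $L(J)\to\mu(J)$ for each fixed query. Put $L(J_\ell^\pm)=0$ for $\ell>\log n$. The terms $2^\ell L(J_\ell^\pm)$ are dominated by $2^\ell\mu(J_\ell^\pm)$. These have total $\mathbf E[|\mathit{ret}|;T<\infty]<\infty$. Dominated convergence, $Z>0$ and Equation 4 give the claim.

**Part (b).** Constants below depend only on $d,\beta,\lambda,p,K$, and $n$ is large. Put

$$\delta=(n/\log^3n)^{-\gamma},\qquad k=\lceil\lambda^{-1}\log(1/\delta)\rceil,\qquad D=2^{\beta k}.$$

Then $k=O(\log n)$ and $D\le2^\beta\delta^{-\beta/\lambda}$. Let $m\in[1/\delta,2/\delta)$ and $S\in[D/\delta,2D/\delta)$ be powers of two. We have

$$K(Dm)^dSmk^2=O\big(k^2D^{d+1}\delta^{-(d+2)}\big)=O\big(k^2\delta^{-1/\gamma}\big)=O(n/\log n).$$

So $(k,m,S,H)$ belongs to the grid of Algorithm 1 and meets the hypothesis of Theorem 3(b). By (T), $\bar q\le(2K+\Lambda)\delta$ and $\mu(J)-\mu_H(J)\le n^{-3}$. Combining Theorem 3(b) with Equation 6, every query used satisfies

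$$0\le\mu(J)-L(J)\le n^{-3}+C\log^3n\,\sqrt{\min\{\delta,\mu(J)\}/n}.\tag{7}$$

For $p<\infty$, (M) and Markov's inequality give $\mu(J_\ell^\pm)\le C2^{-p\ell}$. Hence

$$\min\{\delta,\mu(J_\ell^\pm)\}\le\delta^{1-2/p}\,\mu(J_\ell^\pm)^{2/p}\le C\,\delta^{1-2/p}\,4^{-\ell}.$$

For $p=\infty$ the final bound also holds, since $\mu(J_\ell^\pm)=0$ once $2^\ell-1\ge K$.

Multiply Equation 7 by $2^\ell$ and sum over $\ell\le\log n$. The omitted terms of Equation 4 contribute $O(\sum_{\ell>\log n}2^{-\ell})=O(1/n)$, because $p\ge2$. The error in the numerator is therefore

$$O\big(n^{-1}+n^{-1/2}\delta^{1/2-1/p}\log^4n\big)=O(n^{-\eta}\log^5n),$$

where we used $\gamma\le1/3$. By Equation 7, the error in the denominator obeys the same bound. The true denominator is at least $1/K$, and (M) bounds the true numerator. The bound for the ratio follows.

**Part (c).** By Theorem 2, $P\in\mathcal C(d,\log(b\Delta),\lambda,p,K)$ for some $K$. If $P$ is loop-free, then $T$ is bounded on $\{T<\infty\}$, so $P\in\mathcal C(d,0,1,p,K)$ for some $K$. Now apply (b) and the Borel-Cantelli lemma. ■

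## D Proof of Theorem 4

For an integer $k\ge1$, put

$$W=\lceil2^{\lambda k}\rceil,\qquad D=\lceil2^{\beta k}\rceil,\qquad B=DW,\qquad G=B^{d+1},\qquad M=W^{1/p}.$$

Then $GW=D^{d+1}W^{d+2}\asymp2^{\lambda k/\gamma}$. Choose the least $k$ with $GW\ge100n$, so that

$$GW\asymp n,\qquad W\asymp n^\gamma.\tag{8}$$

Write $[B]=\{1,\dots,B\}$. A *table* is a function $\phi:[B]^{d+1}\to\{0,1,\dots,W\}$, and its $G$ arguments are *cells*. Let $P_\phi$ be the following program, in which each variable ranges over the finite set it is drawn from.

```
z ~ Bernoulli(1/2);
if z then {
  a_1 ~ Uniform[B]; ...; a_(d+1) ~ Uniform[B];
  s ~ Uniform[W];
  observe(phi(a_1,...,a_(d+1)) = s);
  skip; ...; skip                      // k times
} else skip;
return (M * z)
```

Let $Y$ be the number of nonzero cells. Then

$$Z\ge\frac12,\qquad[\![P_\phi]\!]=\frac{M\zeta}{1+\zeta},\qquad\text{where }\zeta=\frac Y{GW}\in[0,1].\tag{9}$$

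Runs with $z=0$ have constant length. Successful runs with $z=1$ have length $k+d+O(1)$ and total probability at most $1/W\le2^{-\lambda k}$. So (T) and (M) hold with a constant independent of $k$ and $\phi$.

We choose $\phi$ at random with independent cells. Each cell is $0$ with probability $1/2$, and otherwise uniform on $[W]$.

**Lemma 3** *There is a constant $K$, independent of $k$, such that $P_\phi$ has growth $(d,\beta)$ with constant $K$ with probability tending to $1$ as $k\to\infty$.*

**Proof:** For $0\le j\le d$, call $(a_1,\dots,a_j)$ a *row* and $(a_{j+1},\dots,a_{d+1},s)$ a *column*. They *match* if $\phi(a_1,\dots,a_{d+1})=s$. Call $\phi$ *good* if both of the following hold.

1. Every axis-parallel line of cells contains each value $s\in[W]$ at most $6D$ times.
2. For every $j$ and every $d$ distinct columns, at most $6D^d$ rows match them all.

The count in condition 1 is binomial with mean $D/2$. In condition 2, the count is zero if two of the columns differ only in $s$. Otherwise it is binomial with mean $B^j(2W)^{-d}\le D^d$. By the Chernoff bound, a binomial variable is at least $y$ with probability at most $2^{-y}$ whenever $y$ is at least six times its mean. So each of the $2^{O(k)}$ requirements fails with probability at most $2^{-6D}$. Since $D\ge2^{\beta k}$ and $\beta>0$, the table is good with probability tending to $1$.

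Fix a good table and a horizon $h$. To check (G1), take $m$ tests. A configuration with no sample statement ahead of it has the signature of a returned or failed configuration. These give at most $2m+2$ signatures. Only $d+4$ lines remain. Fix one of them, and fix the value of $z$.

- At the first line and at the conditional, the rest of the state does not affect the outcome. There is one signature.
- At the line drawing $s$, each test fixes a value of $s$. The signature depends only on which of these values, if any, equals $\phi(a_1,\dots,a_{d+1})$. There are at most $m+1$ signatures.
- At the line drawing $a_{j+1}$, the state supplies a row and each test supplies a column. If $h<k$, the signature is zero. Otherwise it is determined by the set of these columns that the row matches. There are at most $dm^d$ such sets of size less than $d$. By condition 2, at most $6D^dm^d$ rows match $d$ or more distinct columns.

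Since $D\le2\cdot2^{\beta h}$ when $h\ge k$, this proves (G1).

For (G2), only sample statements depend on $u$. The draws of $z$ and $s$ need at most three intervals. For the draw of $a_j$, the function is identically zero if $h<k$. Otherwise it is either identically zero or the indicator that cell number $\lceil Bu\rceil$ on a fixed axis-parallel line has a fixed value $s$. By condition 1, at most $12D+1$ intervals are needed. ■

**The information in $n$ calls.** Fix the random bits of the algorithm. Only a call at the observe statement depends on $\phi$, and it answers one question "is $\phi(a)=s$?". We may assume that no question is repeated, and that a cell is not questioned again after a positive answer.

The answers constrain each cell separately. So the cells are independent given the transcript. A cell with $r\le W/2$ answers, all negative, is nonzero with conditional probability

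$$\frac{1-r/W}{2-r/W}\in\Big[\frac13,\frac12\Big].$$

Call such a cell *open*. A new question about an open cell has a positive answer with conditional probability $1/(2W-r)\le1/W$.

A cell ceases to be open by receiving more than $W/2$ questions, or by giving a positive answer while open. The expected number of cells that are not open at the end is therefore at most $2n/W+n/W\le0.03\,G$. By Markov's inequality, with probability at least $0.94$, at least $G/2$ cells remain open.

**The remaining error.** Condition on such a transcript, which also fixes the output. Then $Y$ is a sum of independent Bernoulli variables, with variance at least $(2/9)(G/2)=G/9$. By the Berry-Esseen theorem, its distribution function is within $O(G^{-1/2})$ of the normal one with the same mean and variance. So for large $n$, any fixed interval of length $\sqrt G/10$ contains $Y$ with probability at most $0.3/\sqrt{2\pi}+o(1)\le1/4$.

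Put $\varepsilon=M/(80W\sqrt G)$. The function $\zeta\mapsto M\zeta/(1+\zeta)$ has derivative at least $M/4$ on $[0,1]$. By Equation 9, the output is within $\varepsilon$ of $[\![P_\phi]\!]$ only if $Y$ lies in a fixed interval of length $8\varepsilon GW/M=\sqrt G/10$. Hence the error exceeds $\varepsilon$ with probability at least $0.94\cdot3/4>0.7$ over the table.

Now average over the random bits of the algorithm and apply Lemma 3. For large $n$, some table has $P_\phi\in\mathcal C(d,\beta,\lambda,p,K)$ and makes the error exceed $\varepsilon$ with probability at least $1/2$. Finally, Equation 8 gives

$$\varepsilon=\frac{W^{1/p-1/2}}{80\sqrt{GW}}\asymp n^{-\frac12-\gamma\left(\frac12-\frac1p\right)}=n^{-\eta}.\qquad■$$
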